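\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\curl}{curl}
\def\d{\mathrm{d}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\D{\mathrm{D}}
\def\I{\mathrm{I}}
\def\P{\mathrm{P}}
\def\Q{\mathrm{Q}}
\def\W{\mathrm{W}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\tE{\widetilde{\mathbb{E}}}
\def\tP{\widetilde{\mathbb{P}}}

\begin{document}

\title[Non-analyticity for 2D SCBF equations]{Non-analytic transition semigroups for 2D stochastic convective Brinkman-Forchheimer equations: Lower bounds and applications}
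\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the transition semigroup $\P_t$ of the equations
\[
\d u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\,\d t=\sqrt{\Q}\,\d\W,\qquad\nabla\cdot u=0,
\]
in a smooth bounded planar domain with no-slip boundary. Here $\mu>0$, $\alpha,\beta\ge0$ and $r\in\{1,2,3\}$, so the Navier-Stokes equations are included. Let $\A$ be the Stokes operator. Suppose that $\Tr(\A\Q)<\infty$ and that the range of $\sqrt\Q$ contains all smooth compactly supported solenoidal fields. We prove that, for every viscosity and every invariant measure $\eta$, the semigroup is not analytic in $\L^p(\H;\eta)$, $1\le p<\infty$. Next, for $r=1$ and $\alpha+\beta>0$, we construct an injective covariance, with $\Tr(\A\Q)$ as small as we please, for which the generator $\N_2$ satisfies $\|\N_2\P_t\|\ge\exp(t^{-1/75})$ along a sequence $t\downarrow0$. These bounds limit the existence theorem of Gautam and Mohan for the obstacle problem of optimal stopping, which assumes one time derivative of the running cost. In the first setting, a continuous cost need not give a strong solution. For the constructed covariance, no H\"older exponent below one is sufficient.
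\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
We prove lower bounds on the time derivative of solutions to the Kolmogorov equation of the two-dimensional stochastic convective Brinkman-Forchheimer (SCBF) equations. We then use them to determine how far the hypotheses of an optimal stopping theorem in \cite{GM} can be relaxed.

\subsection{The model}
Let $\O\subset\R^2$ be a smooth bounded domain, whose points we denote by $\xi$. The velocity $u$ and the pressure $p$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
\d u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\,\d t&=\sqrt{\Q}\,\d\W&&\text{in }\O,\\
\nabla\cdot u&=0&&\text{in }\O,\\
u&=0&&\text{on }\partial\O.
\end{aligned}\right.
\end{equation}
The viscosity $\mu$ is positive, the Darcy and Forchheimer coefficients $\alpha,\beta$ are non-negative, and $r\in\{1,2,3\}$. If $\beta=0$, the exponent plays no role and we set $r=1$. We write $\P_t$ for the transition semigroup, $\eta$ for an invariant measure, and $\N_2$ for the generator of $\P_t$ in $\L^2(\H;\eta)$.

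\subsubsection{Kolmogorov equations}
For the Navier-Stokes equations at large viscosity, Barbu, Da Prato and Debussche \cite{BDD} identified $\N_2$ with the closure of the Kolmogorov differential operator. Gautam and Mohan \cite{GM} did the same for \eqref{model}, assuming $\Tr(\A\Q)<\infty$ and
\begin{equation}\label{large}
\mu(\mu+\alpha)^2>\gamma_1\max\{4\Tr\Q,\Tr(\A^{2\delta}\Q)\}
\end{equation}
for a constant $\gamma_1$ and some $\delta\in(0,\frac12)$. They deduced the carr\'e du champ identity, which describes the symmetric part of $\N_2$. L\'evy noise on a torus is treated in \cite{GM2}. These results do not say whether the symmetric part controls the whole operator, or whether $\P_t$ is analytic.

For linear equations, analyticity was characterized by Fuhrman \cite{Fu} and Goldys \cite{Go}; see also \cite{MvN}. It can fail in infinite dimensions. For the stochastic Stokes equations with $\Q$ commuting with $\A$, however, the semigroup is self-adjoint and hence analytic. Non-sectorial generators are also familiar in the presence of degenerate noise \cite{EH}, and they motivate the theory of generalized Dirichlet forms \cite{St}. Irreversibility of 2D stochastic Navier-Stokes flows is studied in the recent preprint \cite{rev}. Irreversibility alone does not settle our question, because a non-symmetric Ornstein-Uhlenbeck semigroup on $\R^d$ with non-degenerate noise is analytic in $\L^2$ of its invariant measure \cite{CFMP}. We know of no earlier result that decides analyticity for \eqref{model} with non-degenerate noise, even when $\alpha=\beta=0$.

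\subsubsection{Applications}
Optimal stopping leads to the obstacle problem
\begin{equation}\label{obs}
\varphi'(t)-\N_2\varphi(t)+N_K(\varphi(t))\ni F(t),\qquad\varphi(0)=\varphi_0,
\end{equation}
where $N_K$ is the normal cone to $K=\{\varphi\le G\}$; see \cite{BS,BM}. Under \eqref{large} and $\P_tG\le G$, Theorem 8.4 of \cite{GM} provides a strong solution when
\begin{equation}\label{data}
F\in W^{1,1}([0,T];\L^2(\H;\eta)),\qquad\varphi_0\in\D(\N_2)\cap K.
\end{equation}
If $\N_2$ were self-adjoint, a cost that is square integrable in time would be enough \cite[Theorem 3.6]{Br}. Since \eqref{large} describes a weakly nonlinear regime, one might expect a similar improvement of \eqref{data}. We show that it is false.

\subsection{Difficulties, strategies and novelties}
Our first result holds under the assumption
\begin{equation}\label{hyp}
\Tr(\A\Q)<\infty,\qquad\mathcal V\subset\sqrt\Q(\H),
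\end{equation}
where $\mathcal V$ is the space of smooth compactly supported solenoidal fields. An example is $\Q=c\A^{-\theta}$ with $c>0$ and $\theta>2$. Theorem \ref{main} states that
\[
\lim_{t\downarrow0}t\,\|\N_2\P_t\|=\infty
\]
for every viscosity and every invariant measure. So the semigroup is not analytic, however large the viscosity is, and $\N_2$ violates the weak sector condition.

The second result concerns $r=1$ and $\alpha+\beta>0$. In Theorem \ref{example} we construct an injective $\Q$, satisfying $\Tr(\A\Q)<\infty$ and \eqref{large}, for which $\|\N_2\P_t\|$ is not bounded by any power of $1/t$. This $\Q$ is not chosen to commute with $\A$.

Theorem \ref{stop} gives the consequences for \eqref{obs} with $G=0$. Under \eqref{hyp}, there are continuous costs without a strong solution. For the covariance of Theorem \ref{example}, neither condition in \eqref{data} can be lowered to an order $\sigma<1$, on the H\"older scale for $F$ or on the scale of fractional domains for $\varphi_0$.

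The main difficulty is that a lower bound in $\L^2(\H;\eta)$ requires test functions adapted to $\eta$, for which there is no formula. We obtain them from a control problem. Start the equation from $\eta$, apply a control, and take the square root of the density of the resulting law. An entropy balance shows that $\P_t$ transports these functions almost isometrically over a suitable short time interval, whose length is inversely proportional to the cost of the control. Suppose that some observable moves predictably during this interval, so that it serves as a clock. An oscillating function of that observable then distinguishes $\P_t$ from $\P_{t+s}$ with $s\ll t$. The entropy balance is a two-time form of F\"ollmer's time reversal argument \cite{Fo}, and the oscillating factor is modelled on semiclassical quasimodes \cite{Da}.

We use three clocks.
\begin{enumerate}
\item For $r=1$, convection carries a small vortex around inside a large one. Euler flows of this glued type appear in \cite{CF,EPT}.
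\item For $r=2,3$, the Forchheimer term turns a smooth steady force into a steepening front. The assumption $\Tr(\A\Q)<\infty$ makes the noise too weak at the scale of the front to hide its motion.
\item In Theorem \ref{example}, linear damping makes a patch of uniform vorticity decay at an exact rate, whatever the flow around it. We keep the patch uniform by a feedback based on local averages, in the spirit of \cite{AT}.
\end{enumerate}

\subsection{Organization of the paper}
Sections \ref{sec2} and \ref{sec3} fix the notation and recall standard facts. Section \ref{sec4} contains the entropy estimate and the first two clocks. Non-analyticity is proved in Section \ref{sec5}, and the special covariance is constructed in Section \ref{sec6}. Section \ref{sec7} treats optimal stopping.

\section{Mathematical Formulation}\label{sec2}

\subsection{Function spaces}
Let $\H$ and $\V$ be the closures of $\mathcal V$ in $L^2(\O;\R^2)$ and $H_0^1(\O;\R^2)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\O)$, and $\langle\cdot,\cdot\rangle$ for the pairing between $\V'$ and $\V$. For $x\in\V$ we have $\|x\|_\V=\|\nabla x\|=\|\curl x\|$. We put $\xi^\perp=(-\xi_2,\xi_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $e_\theta=\xi^\perp/|\xi|$. The disc of radius $\rho$ about the origin is $B_\rho$. After a translation, we may fix $d>0$ with $\overline{B_{5d}}\subset\O$.

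\subsection{Linear operator}
Let $\P_\H$ be the Leray projection and $\A=-\P_\H\Delta$ the Stokes operator, with first eigenvalue $\lambda_1$. Since $\A$ maps $\mathcal V$ into itself, $\mathcal V$ lies in the domain of every power of $\A$. The range condition in \eqref{hyp} therefore holds whenever $\Q\ge c\A^{-\theta}$ for some $c,\theta>0$. If $\Q=\sum_ky_k\otimes y_k$, then $\Tr(\A\Q)=\sum_k\|y_k\|_\V^2$.

\subsection{Bilinear and nonlinear operators}
Set $\B(x)=\P_\H(x\cdot\nabla)x$ and $\C(x)=\P_\H(|x|^{r-1}x)$. For $y\in\V$ and $x\in\V\cap C^1(\overline\O)$, we have the standard inequalities
\begin{equation}\label{mono}
\begin{aligned}
\langle\B(x+y)-\B(x),y\rangle&\ge-\|\nabla x\|_{L^\infty}\|y\|^2,\\
\langle\C(x+y)-\C(x),y\rangle&\ge2^{1-r}\|y\|_{L^{r+1}}^{r+1}.
\end{aligned}
\end{equation}
If $x=g(|\xi|)e_\theta$ is supported in $B_{5d}$, then $(x\cdot\nabla)x$ is a gradient. In that case $\B(x)=0$ and $\C(x)=|g|^{r-1}g\,e_\theta$.

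\section{Stochastic convective Brinkman-Forchheimer equations}\label{sec3}

\subsection{Abstract formulation and transition semigroup}
Let $\W$ be a cylindrical Wiener process on $\H$, and let $\Q\ge0$ be symmetric and of trace class. The equation
\begin{equation}\label{scbf}
\d X+[\mu\A X+\alpha X+\B(X)+\beta\C(X)]\,\d t=\sqrt\Q\,\d\W
\end{equation}
has a unique solution with paths in $C([0,T];\H)\cap L^2(0,T;\V)$ for each initial value in $\H$. The solution is a Markov process, satisfies the It\^o energy equality, and has an invariant probability measure; see \cite{Mo,GM} and, for Navier-Stokes, \cite{KS}. Every invariant measure $\eta$ satisfies
\begin{equation}\label{mom}
\int_\H\|x\|_\V^2\,\eta(\d x)\le\frac{\Tr\Q}{2\mu}.
\end{equation}
Indeed, the energy equality gives $\E\|X(t,x)\|^2\le e^{-2\mu\lambda_1t}\|x\|^2+\Tr\Q/(2\mu\lambda_1)$. By truncation, $\eta$ has a finite second moment, and then the energy equality for a stationary solution gives \eqref{mom}.

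The operators $\P_t\varphi(x)=\E\varphi(X(t,x))$ are positive contractions of $\L^p(\H;\eta)$ for $1\le p\le\infty$. For $p<\infty$ they form a strongly continuous semigroup, with generator $\N_p$. We complexify these spaces when needed. The symbol $\|\cdot\|_\eta$ denotes both the norm of $\L^2(\H;\eta)$ and the operator norm on that space. If $\P_t$ does not map into $\D(\N_p)$, we give $\N_p\P_t$ the norm $+\infty$. With this convention,
\begin{equation}\label{diff}
\|\P_{t+s}-\P_t\|_\eta\le s\,\|\N_2\P_t\|_\eta,
\end{equation}
and likewise in $\L^p$. Recall that the semigroup is analytic in $\L^p$ if and only if the norm of $t\N_p\P_t$ stays bounded as $t\downarrow0$.

\subsection{Controlled processes}\label{girs}
From now on, $X$ is a solution of \eqref{scbf} on $(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$ whose initial value has an invariant law $\eta$. A \emph{control of cost at most $\Lambda$} is a progressively measurable $\H$-valued process $U$ with $\int_0^T\|U\|^2\d t\le\Lambda$ almost surely. Put
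\[
M_t=\exp\Big(\int_0^t(U,\d\W)-\frac12\int_0^t\|U\|^2\d s\Big),\qquad\tP=M_T\,\mathbb P.
\]
By Girsanov's theorem, $\widetilde\W=\W-\int_0^\cdot U\,\d s$ is a cylindrical Wiener process under $\tP$. Thus, under $\tP$, the process $X$ starts from $\eta$ and solves \eqref{scbf} with right-hand side $\sqrt\Q\,U\,\d t+\sqrt\Q\,\d\widetilde\W$.

\section{Some Auxiliary Results}\label{sec4}

\subsection{An entropy estimate}
The following lemma is the source of all our lower bounds.

\begin{lemma}\label{entropy}
Let $U$ be a control of cost at most $\Lambda$. There is a non-decreasing function $\Psi:[0,T]\to[0,\Lambda]$ with the following property. For all $0\le t_0<t_1<t_2\le T$, all Borel functions $\Phi:\H\to\R$ and all $\vartheta_0,\vartheta_1\in\R$,
\begin{equation}\label{key}
|e^{i\vartheta_0}-e^{i\vartheta_1}|\le2\|\P_{t_2-t_0}-\P_{t_2-t_1}\|_\eta+6\big(\Psi(t_2)-\Psi(t_0)\big)^{1/2}+\mathsf e_0+\mathsf e_1,
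\end{equation}
where
\[
\mathsf e_j=\Big(\tE\,\big|e^{i[\Phi(X(t_2))-\Phi(X(t_j))-\vartheta_j]}-1\big|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{Entropy balance.}
Define $p_t$ by $p_t(X(t))=\E[M_t\,|\,X(t)]$. This is the density, with respect to $\eta$, of the law of $X(t)$ under $\tP$. Set
\[
\mathcal E(t)=\frac12\tE\int_0^t\|U\|^2\d s,\qquad\mathcal H(t)=\int_\H p_t\log p_t\,\d\eta,\qquad\Psi=2\mathcal E-\mathcal H.
\]
Jensen's inequality gives $0\le\mathcal H(t)\le\E[M_t\log M_t]=\mathcal E(t)$. Hence $0\le\Psi\le\Lambda$.

Fix $s<t$ and let $\varrho=\E[M_t\,|\,X(s),X(t)]$. The variables $\varrho$, $p_s(X(s))$ and $p_t(X(t))$ are positive probability densities with respect to $\mathbb P$. Consider the relative entropies
\[
c=\E\Big[\varrho\log\frac{\varrho}{p_s(X(s))}\Big],\qquad c'=\E\Big[\varrho\log\frac{\varrho}{p_t(X(t))}\Big].
\]
The Markov property gives $\E[M_s\,|\,X(s),X(t)]=p_s(X(s))$. Relative entropy does not increase under restriction to a smaller $\sigma$-field, so
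\[
c\le\E\big[M_t\log(M_t/M_s)\big]=\mathcal E(t)-\mathcal E(s).
\]
The conditional expectations of $\varrho$ given $X(s)$ and given $X(t)$ are $p_s(X(s))$ and $p_t(X(t))$. Hence $c'=c+\mathcal H(s)-\mathcal H(t)$, and
\[
0\le c+c'\le\Psi(t)-\Psi(s).
\]
In particular, $\Psi$ is non-decreasing. Let $\chi_t=\sqrt{p_t}$, a unit vector of $\L^2(\H;\eta)$. Since $\E(\sqrt p-\sqrt q)^2\le\E[p\log(p/q)]$ for probability densities $p,q$, we obtain
\begin{equation}\label{hell}
\|\sqrt\varrho-\chi_s(X(s))\|_{L^2(\mathbb P)}+\|\sqrt\varrho-\chi_t(X(t))\|_{L^2(\mathbb P)}\le\sqrt2\,\big(\Psi(t)-\Psi(s)\big)^{1/2}.
\end{equation}

\noindent\textbf{Step 2:} \emph{Test functions.}
Put $\omega=\sqrt2\,(\Psi(t_2)-\Psi(t_0))^{1/2}$ and let $j\in\{0,1\}$. In the random variable
\[
(\chi_{t_2}e^{i\Phi})(X(t_2))-e^{i\vartheta_j}(\chi_{t_j}e^{i\Phi})(X(t_j)),
\]
replace both factors $\chi$ by $\sqrt\varrho$, where $(s,t)=(t_j,t_2)$. By \eqref{hell}, this changes it by at most $\omega$ in $L^2(\mathbb P)$, and the new variable has norm $\mathsf e_j$. Conditioning on $X(t_j)$ gives
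\[
\|\P_{t_2-t_j}(\chi_{t_2}e^{i\Phi})-e^{i\vartheta_j}\chi_{t_j}e^{i\Phi}\|_\eta\le\omega+\mathsf e_j.
\]
Write $\mathsf d=\|\P_{t_2-t_0}-\P_{t_2-t_1}\|_\eta$. Subtracting the cases $j=0$ and $j=1$, we find
\[
\|e^{i\vartheta_0}\chi_{t_0}-e^{i\vartheta_1}\chi_{t_1}\|_\eta\le\mathsf d+2\omega+\mathsf e_0+\mathsf e_1.
\]
The same argument with $\Phi=0$ and $\vartheta_j=0$ gives $\|\chi_{t_0}-\chi_{t_1}\|_\eta\le\mathsf d+2\omega$. The sum of these two left-hand sides is at least $|e^{i\vartheta_0}-e^{i\vartheta_1}|$, which proves \eqref{key}.
\end{proof}

\subsection{Cheap controls at large amplitude}
The terms of highest degree in the drift of \eqref{scbf} form the operator
\[
\F=\B\quad(r=1),\qquad\F=\B+\beta\C\quad(r=2),\qquad\F=\beta\C\quad(r=3).
\]
We show that its trajectories can move arbitrarily fast in comparison with the force, when both are measured against the noise.

\begin{lemma}\label{cheap}
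Assume \eqref{hyp} and let $\varepsilon>0$. There exist $L,v>0$, a non-degenerate interval $J\subset[0,L]$, a field $h\in\mathcal V$, and a path $u\in C([0,L];\V\cap C^1(\overline\O))$ which is Lipschitz in $\H$ and has $u(0)=0$, such that the following holds. The force $f=u'+\F(u)$ has cost
\[
\mathcal I=\int_0^L\|\Q^{-1/2}f(\tau)\|^2\d\tau\in(0,\infty),
\]
and
\begin{equation}\label{ratio}
v\le(u'(\tau),h)\le2v\ \text{ for a.e. }\tau\in J,\qquad\mathcal I\,\|\sqrt\Q\,h\|^2\le\varepsilon^2v^2|J|.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1:} \emph{$r=1$, an orbiting vortex.}
Take fields $V_j=a_j(|\xi|)\xi^\perp\in\mathcal V$, $j=1,2$, as follows. The field $V_1$ is supported in $B_{5d}$ and equals $\xi^\perp$ on $B_{4d}$. The field $V_2$ is non-zero and supported in $B_d$. Define
\[
c(\tau)=2d(\cos\tau,\sin\tau),\qquad V(\tau,\xi)=V_1(\xi)+V_2(\xi-c(\tau)).
\]
Write $z=\xi-c(\tau)$. For $|z|\le d$ we have $V_1=c'+z^\perp$. Hence
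\[
\partial_\tau V+(V_1\cdot\nabla)V_2+(V_2\cdot\nabla)V_1=(z^\perp\cdot\nabla)V_2+V_2^\perp=-2a_2(|z|)z,
\]
which is a gradient. The terms $(V_j\cdot\nabla)V_j$ are gradients too, so $V'+\B(V)=0$.

For $L_0\ge1$, let $a(\tau)=\min\{\tau/L_0,1\}$ and
\[
u(\tau)=a(\tau)V\Big(\int_{L_0}^\tau a\Big),\qquad\text{so that}\qquad f(\tau)=a'(\tau)V\Big(\int_{L_0}^\tau a\Big).
\]
By the closed graph theorem, $\Q^{-1/2}$ is continuous on the Fr\'echet space of fields in $\mathcal V$ supported in $\overline{B_{5d}}$. Since $V$ is periodic in $\tau$, it follows that $\mathcal I\le C/L_0$.

Take $h=V'(0)\ne0$ and $v=\frac23\|h\|^2$. The first condition in \eqref{ratio} holds on $J=[L_0,L_0+\tau_*]$, with $\tau_*>0$ independent of $L_0$. Put $L=L_0+\tau_*$. The second condition holds once $L_0$ is large.

\smallskip
\noindent\textbf{Case 2:} \emph{$r\in\{2,3\}$, a steepening front.}
Here $\beta>0$. Let $g\in C^1([0,\infty)\times\R)$ solve
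\[
\partial_\tau g(\tau,z)=z-\beta|g|^{r-1}g,\qquad g(0,z)=0.
\]
By uniqueness, $g(\tau,wz)=w^{1/r}g(w^{1-1/r}\tau,z)$ for $w>0$. Therefore
\begin{equation}\label{scal}
(\partial_\tau g)(\tau,wz)=w\,(\partial_\tau g)(w^{1-1/r}\tau,z).
\end{equation}
For $z\ne0$ we have $0<|g(1,z)|\le|z|$. Thus $\partial_\tau g(1,z)-z$ is $O(z^2)$ at the origin and non-zero elsewhere, so $\partial_\tau g(1,\cdot)$ is not affine on $(-1,1)$. We can therefore choose $k\in C_c^\infty(-1,1)$ and $\tau_*>0$ with
\begin{equation}\label{prof}
1\le\int\partial_\tau g(\tau,z)k''(z)\,\d z\le2\qquad\text{for }1\le\tau\le1+\tau_*.
\end{equation}

Let $\kappa\in C_c^\infty(0,5d)$ equal $1$ on $[d,4d]$. For $\rho\in[2d,3d]$ and $0<w<d$, define
\begin{gather*}
f=\kappa(|\xi|)(|\xi|-\rho)e_\theta,\qquad u(\tau)=g\big(\tau,\kappa(|\xi|)(|\xi|-\rho)\big)e_\theta,\\
h_{w,\rho}=\frac1{2\pi w|\xi|}\,k''\Big(\frac{|\xi|-\rho}{w}\Big)e_\theta.
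\end{gather*}
Then $u(0)=0$ and $u'+\F(u)=f$. By \eqref{scal} and \eqref{prof}, the first condition in \eqref{ratio} holds with
\[
h=h_{w,\rho},\qquad v=w,\qquad J=w^{1/r-1}[1,1+\tau_*],\qquad L=\max J.
\]
The force is a bounded linear combination of two fixed elements of $\mathcal V$. Hence $\mathcal I\le C|J|$, uniformly in $w$ and $\rho$. It remains to make $w^{-2}\|\sqrt\Q\,h_{w,\rho}\|^2$ small.

For $y\in\V$, let $\bar y(s)$ be the mean of $y\cdot e_\theta$ over the circle $|\xi|=s$. Then $\|\bar y'\|_{L^2(d,4d)}\le C\|y\|_\V$. Since $\int k'=0$,
\[
w^{-1}(y,h_{w,\rho})=w^{-1}\int\bar y(\rho+wz)k''(z)\,\d z=-\int\big[\bar y'(\rho+wz)-\bar y'(\rho)\big]k'(z)\,\d z.
\]
As a function of $\rho$, the right-hand side has $L^2(2d,3d)$ norm at most $C\|y\|_\V$. This norm tends to zero with $w$, by continuity of translations in $L^2$. Write $\Q=\sum_jy_j\otimes y_j$. Since $\sum_j\|y_j\|_\V^2=\Tr(\A\Q)<\infty$, dominated convergence gives
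\[
\int_{2d}^{3d}w^{-2}\|\sqrt\Q\,h_{w,\rho}\|^2\d\rho=\sum_j\int_{2d}^{3d}w^{-2}(y_j,h_{w,\rho})^2\d\rho\longrightarrow0\qquad\text{as }w\downarrow0.
\]
So the second condition in \eqref{ratio} holds for some $w$ and $\rho$.
\end{proof}

\section{Non-analyticity of the transition semigroup: Main result}\label{sec5}

\begin{theorem}\label{main}
Let $\mu>0$, $\alpha,\beta\ge0$ and $r\in\{1,2,3\}$. Assume \eqref{hyp}, and let $\eta$ be any invariant measure of \eqref{scbf}. Then
\begin{equation}\label{jump}
\liminf_{t\downarrow0}\|\P_{(1+\delta)t}-\P_t\|_\eta\ge\frac1{\sqrt2}\qquad\text{for every }\delta\in(0,1].
\end{equation}
Consequently, for each $1\le p<\infty$, the norm of $t\N_p\P_t$ tends to infinity as $t\downarrow0$, and $\P_t$ is not analytic in $\L^p(\H;\eta)$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1]$ and $\varepsilon>0$, and take $u,f,h,v,J,L,\mathcal I$ from Lemma \ref{cheap}. Constants may depend on these objects, but not on the amplitude $R\to\infty$ introduced below.

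\smallskip
\noindent\textbf{Step 1:} \emph{Rescaling.}
Let $m=\max\{1,r-1\}$ and $\hbar=R^{-2-m}$. On $[0,R^{-m}L]$, use the deterministic control
\[
U(t)=R^{1+m}\Q^{-1/2}f(R^mt),
\]
whose cost is $\Lambda=\mathcal I/\hbar$. Under $\tP$, the process $Y(\tau)=R^{-1}X(R^{-m}\tau)$ solves
\[
\d Y+\F_R(Y)\,\d\tau=f\,\d\tau+\sqrt{\hbar\Q}\,\d\widehat\W,\qquad\F_R=R^{-m}(\mu\A+\alpha)+R^{1-m}\B+\beta R^{r-1-m}\C,
\]
with a cylindrical Wiener process $\widehat\W$. Hence $y=Y-u$ satisfies
\begin{equation}\label{yeq}
\d y+[\F_R(Y)-\F(u)]\,\d\tau=\sqrt{\hbar\Q}\,\d\widehat\W,
\end{equation}
and $\tE\|y(0)\|^2\le CR^{-2}$ by \eqref{mom}.

\smallskip
\noindent\textbf{Step 2:} \emph{The process follows $u$.}
For each of the three values of $r$,
\[
\|\F_R(u)-\F(u)-\mu R^{-m}\A u\|\le C/R.
\]
Also $\langle\A Y,y\rangle\ge-\frac14\|u\|_\V^2$. It\^o's formula for $\|y\|^2$, the inequalities \eqref{mono} and Gr\"onwall's lemma give
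\[
\sup_{\tau\le L}\tE\|y(\tau)\|^2+\beta R^{r-1-m}\,\tE\int_0^L\|y\|_{L^{r+1}}^{r+1}\d\tau\le C/R.
\]
When $r=3$, the coefficient of the integral is $\beta>0$. Moving all derivatives onto $h\in\mathcal V$, we get
\[
|\langle\F_R(Y)-\F(u),h\rangle|\le C\big(R^{-1}+\|y\|+\|y\|^2+\mathbf 1_{\{r=3\}}\|y\|_{L^4}^3\big).
\]
It follows that
\begin{equation}\label{drift}
\sigma_R:=\int_0^L\tE\,|\langle\F_R(Y)-\F(u),h\rangle|\,\d\tau\longrightarrow0.
\end{equation}

\noindent\textbf{Step 3:} \emph{Choice of a time interval.}
Put $\ell=\varepsilon\hbar|J|/\mathcal I$. For large $R$, the interval $J$ contains at least $|J|/(4\ell)$ non-overlapping intervals of length $2\ell$. By averaging, one of them, say $[\tau_0,\tau_0+2\ell]$, has both of the following properties:
\begin{itemize}
\item the function $\Psi(R^{-m}\,\cdot)$ from Lemma \ref{entropy} increases on it by at most $8\ell\Lambda/|J|=8\varepsilon$;
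\item it contributes at most $8\ell\sigma_R/|J|$ to the integral \eqref{drift}.
\end{itemize}
Set $\tau_1=\tau_0+\delta\ell$, $\tau_2=\tau_1+\ell$ and $t_j=R^{-m}\tau_j$.

\smallskip
\noindent\textbf{Step 4:} \emph{Reading the clock.}
Define
\[
\lambda=\frac{\pi}{2v\delta\ell},\qquad\Phi(x)=\frac\lambda R(x,h),\qquad\vartheta_j=\lambda\,(u(\tau_2)-u(\tau_j),h).
\]
By \eqref{ratio}, $\vartheta_0-\vartheta_1\in[\pi/2,\pi]$, so the left-hand side of \eqref{key} is at least $\sqrt2$. Moreover,
\[
\Phi(X(t_2))-\Phi(X(t_j))-\vartheta_j=\lambda\,(y(\tau_2)-y(\tau_j),h).
\]
By \eqref{yeq}, this is the sum of a drift term and a centred Gaussian variable. The drift term has first absolute moment at most $8\lambda\ell\sigma_R/|J|$, which tends to zero because $\lambda\ell$ does not depend on $R$. By \eqref{ratio}, the Gaussian variable has variance at most
\[
2\ell\lambda^2\hbar\|\sqrt\Q\,h\|^2=\frac{\pi^2\,\mathcal I\,\|\sqrt\Q\,h\|^2}{2\varepsilon\delta^2v^2|J|}\le\frac{\pi^2\varepsilon}{2\delta^2}.
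\]
Since $|e^{iz}-1|^2\le\min\{2|z|,z^2\}$, we obtain $\mathsf e_j\le3\sqrt\varepsilon/\delta+o(1)$. With $t=R^{-m}\ell$, Lemma \ref{entropy} now gives
\[
\sqrt2\le2\|\P_{(1+\delta)t}-\P_t\|_\eta+17\sqrt\varepsilon+6\sqrt\varepsilon/\delta+o(1).
\]
The time $t$ is a constant multiple of $R^{-2-2m}$, so it runs through all small positive values as $R\to\infty$. Letting first $R\to\infty$ and then $\varepsilon\to0$ proves \eqref{jump}.

\smallskip
\noindent\textbf{Step 5:} \emph{Other exponents.}
The operator in \eqref{jump} has norm at most $2$ on $\L^1$ and on $\L^\infty$. By the Riesz-Thorin theorem, \eqref{jump} remains true in $\L^p$ with some $c_p>0$, independent of $\delta$, in place of $1/\sqrt2$. By \eqref{diff}, the lower limit of the norm of $t\N_p\P_t$ is at least $c_p/\delta$, and $\delta$ is arbitrary.
\end{proof}

\subsection{The carr\'e du champ identity and the sector condition}
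Put $\mathcal E_1(\varphi)=\int_\H(\varphi-\N_2\varphi)\varphi\,\d\eta$. In the setting of \cite[Lemma 6.3]{GM}, the carr\'e du champ identity says that
\[
\mathcal E_1(\varphi)=\int_\H\Big(\varphi^2+\frac12\|\sqrt\Q\,\D_x\varphi\|^2\Big)\d\eta.
\]
The bilinear form of $\N_2$ is not continuous with respect to this energy.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, there is no constant $C$ such that
\[
\Big|\int_\H(\N_2\varphi)\psi\,\d\eta\Big|\le C\,\mathcal E_1(\varphi)^{1/2}\mathcal E_1(\psi)^{1/2}\qquad\text{for all real }\varphi,\psi\in\D(\N_2).
\]
\end{corollary}

\begin{proof}
Such a bound places the numerical range of $\I-\N_2$ in a sector of half-angle less than $\pi/2$. Then $\I-\N_2$ is $m$-sectorial and $\P_t$ is analytic, contrary to Theorem \ref{main}.
\end{proof}

\section{A covariance with no polynomial smoothing rate}\label{sec6}

\begin{theorem}\label{example}
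Let $r=1$, $\mu>0$, $\gamma:=\alpha+\beta>0$ and $\varepsilon_0\in(0,1]$. There exist a covariance $\Q$ with $\ker\Q=\{0\}$ and $\Tr(\A\Q)\le\varepsilon_0$, and times $s_j\downarrow0$, such that for every invariant measure $\eta$,
\[
\|\N_2\P_{s_j}\|_\eta\ge\exp\big(s_j^{-1/75}\big),\qquad j\ge1.
\]
\end{theorem}

Both traces in \eqref{large} are bounded by a multiple of $\Tr(\A\Q)$, so \eqref{large} holds when $\varepsilon_0$ is small. We have not tried to optimize the exponent $1/75$.

\subsection{The building blocks}
Let $\mathcal V_0$ be the space of fields in $\mathcal V$ whose curl vanishes near the origin. It is dense in $\H$. Indeed, a smooth local stream function can be made constant near the origin by a change that is supported in an arbitrarily small disc and has uniformly bounded gradient.

Fix $\kappa_1,\kappa_2\in C_c^\infty(\O;[0,1])$, with $\kappa_1=1$ near the origin and $\kappa_2=1$ near the support of $\kappa_1$. For $q\in C_c^\infty(\O)$, let
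\[
\mathcal Kq=\nabla^\perp\Big(\kappa_2\,\big(\tfrac1{2\pi}\log|\cdot|*q\big)\Big)\in\mathcal V.
\]
Then $\curl\mathcal Kq=q$ near the support of $\kappa_1$. The Calder\'on-Zygmund and Young inequalities give
\begin{equation}\label{BS}
\|\mathcal Kq\|_\V\le C\|q\|,\qquad\|\mathcal Kq\|\le C\|q\|_{L^{4/3}}.
\end{equation}

For a large integer $n$, put
\[
\rho=n^{-14},\qquad\epsilon=n^{-3}\rho,\qquad S=[-2\rho,2\rho]^2,\qquad\psi(\xi)=n(1-|\xi|/\rho)_+.
\]
We take $n$ so large that $\kappa_1=1$ on $S$. Divide $S$ into $16n^6$ closed squares $S_i$ of side $\epsilon$, with centres $\xi_i$. The origin is a vertex of this grid, and $\psi$ varies by at most $1$ on each square. Fix $\phi\in C_c^\infty((-\frac12,\frac12)^2)$ with $\phi\ge0$ and $\int\phi^2=1$. Define
\[
\phi_i=\epsilon^{-1}\phi\Big(\frac{\cdot-\xi_i}\epsilon\Big),\qquad g_i=n^{-4}e^{-\psi(\xi_i)}\mathcal K\phi_i,\qquad\Q_n=\sum_ig_i\otimes g_i.
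\]
Each $g_i$ belongs to $\mathcal V_0$, and $\Tr(\A\Q_n)\le Cn^{-2}$ by \eqref{BS}.

\begin{lemma}\label{block}
Let $r=1$ and $\gamma>0$, and let $\Q'\ge0$ have finite rank and range in $\mathcal V_0$. The following holds for all sufficiently large $n$. If
\[
\Q=\Q'+\Q_n+\Q'',\qquad\Q''\ge0,\qquad\Tr(\A\Q'')\le e^{-2n},\qquad\Tr(\A\Q)\le1,
\]
then $\|\N_2\P_{n^{-74}}\|_\eta\ge e^{n/3}$ for every invariant measure $\eta$.
\end{lemma}

\begin{proof}
Constants below do not depend on $n$, $\Q''$ or $\eta$. We take $n$ so large that every field in the range of $\Q'$ is curl-free on $S$. By \eqref{mom}, $X(0)\in\V$ almost surely. Since $\Tr(\A\Q)<\infty$, the paths of $X$ then lie in $C([0,T];\V)\cap L^2(0,T;\D(\A))$ almost surely. This is the usual strong solvability in two dimensions \cite{GZ}, which the linear term $\gamma X$ does not affect.

\smallskip
\noindent\textbf{Step 1:} \emph{A weight and a coercivity estimate.}
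Let $T=2n^2\rho^2$. For $0\le t\le T$, define
\[
\Theta(t,\xi)=\exp\min\Big\{\psi(\xi),\frac t{n\rho^2}\Big\},\qquad\theta=\kappa_1^2\Theta,\qquad\zeta=\curl X-e^{-\gamma t},\qquad v=\theta\zeta.
\]
Thus $\Theta=1$ at $t=0$ and outside $B_\rho$, while $\Theta=e^\psi$ for $t\ge T/2$.

Call $S_i$ \emph{active} at time $t$ if $\min_{S_i}\psi\le t/(n\rho^2)$, and let $S^*(t)$ be the union of the active squares. Then $S\setminus B_\rho\subset S^*$, and $\nabla\Theta=0$ almost everywhere outside $S^*$. On an active square,
\begin{equation}\label{afford}
\Theta(t,\xi_i)\ge e^{\psi(\xi_i)-1}.
\end{equation}
Set
\[
m_i=\int\frac{\Theta\,\phi_i}{\Theta(t,\xi_i)}\,v\,\d\xi,\qquad\mathcal D=\|\nabla v\|^2+\epsilon^{-2}\sum_{i\text{ active}}m_i^2.
\]
The weight in $m_i$ lies between $e^{-1}\phi_i$ and $e\phi_i$, so its integral is at least $c\epsilon$. By Poincar\'e's inequality, the mean of $v$ on $S_i$ has modulus at most $C(\epsilon^{-1}|m_i|+\|\nabla v\|_{L^2(S_i)})$. The Sobolev-Poincar\'e inequality then gives
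\[
\|v\|_{L^4(S_i)}^2\le C\epsilon\big(\|\nabla v\|_{L^2(S_i)}^2+\epsilon^{-2}m_i^2\big).
\]
Applying H\"older's inequality on each active square and summing, we get the first two of the bounds
\begin{equation}\label{coer}
\int_{S^*}v^2\le C\epsilon^2\mathcal D,\qquad\int_{S^*}|X|v^2\le C\epsilon\|X\|\mathcal D,\qquad\int_Sv^2\le C\rho^2\mathcal D.
\end{equation}
The third follows from the first and Poincar\'e's inequality on $S$, because $S\setminus B_\rho\subset S^*$.

\smallskip
\noindent\textbf{Step 2:} \emph{The feedback and its cost.}
Define the stopping time
\[
\tau=T\wedge\inf\Big\{t:\|X(t)\|\ge n\ \text{ or }\int_0^t\mathcal D\,\d s\ge n^5\Big\},
\]
and the force
\[
f=\mathcal Kq,\qquad q=-\mathbf 1_{\{t<\tau\}}\,\mu\epsilon^{-2}\sum_{i\text{ active}}\frac{m_i}{\Theta(t,\xi_i)}\,\phi_i.
\]
Then $f=\sum_{i\text{ active}}c_ig_i$, where $|c_i|\le Cn^4\epsilon^{-2}|m_i|$ by \eqref{afford}. Since $\Q\ge\Q_n$, the map $(c_i)\mapsto\sum c_ig_i$ equals $\sqrt\Q$ composed with a linear contraction from Euclidean space into $\H$. Hence $f=\sqrt\Q\,U$ for a control $U$ of cost at most
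\begin{equation}\label{cost}
\Lambda=Cn^8\epsilon^{-2}n^5=Cn^{47}.
\end{equation}
We work under the corresponding measure $\tP$ of Subsection \ref{girs}.

Since $\Theta\ge1$, we have $\|q\|^2\le\mu^2\epsilon^{-2}\mathcal D$. As $q$ is supported in $S$, \eqref{BS} gives $\|f\|^2\le C\rho\|q\|^2$. Thus
\[
\Big(\int_0^T\|f\|\,\d t\Big)^2\le CT\rho\,\epsilon^{-2}n^5\le C/n.
\]
The energy equality, the Burkholder-Davis-Gundy inequality and \eqref{mom} now yield
\begin{equation}\label{energy}
\tE\Big[\sup_{t\le T}\|X(t)\|^2+\int_0^T\|X\|_\V^2\,\d t\Big]\le C.
\end{equation}

\noindent\textbf{Step 3:} \emph{Weighted enstrophy.}
The constant vorticity $e^{-\gamma t}$ solves the unforced vorticity equation for every velocity field. Hence
\[
\d\zeta=(\mu\Delta\zeta-X\cdot\nabla\zeta-\gamma\zeta+\curl f)\,\d t+\curl\sqrt\Q\,\d\widetilde\W.
\]
The weight $\theta$ is Lipschitz in $(t,\xi)$ and compactly supported in $\O$. We may therefore apply It\^o's formula to $\|v\|^2$ in the triple $H_0^1\subset L^2\subset H^{-1}$. For $t<\tau$ we have $(\theta\curl f,v)=-\mu\epsilon^{-2}\sum_{i\text{ active}}m_i^2$, and so
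\begin{equation}\label{ito}
\frac12\d\|v\|^2+(\mu\mathcal D+\gamma\|v\|^2)\,\d t=\int_\O\big(\theta\,\partial_t\theta+\mu|\nabla\theta|^2+\theta X\cdot\nabla\theta\big)\zeta^2\,\d\xi\,\d t+\frac\Sigma2\,\d t+\d\mathcal M.
\end{equation}
Here $\mathcal M$ is a local martingale, and $\Sigma=\sum_k\|\theta\curl y_k\|^2$ for any representation $\Q=\sum_ky_k\otimes y_k$.

The contribution of $\Q'$ to $\Sigma$ is at most $1$, because $\theta\le1$ outside $S$. That of $\Q_n$ is at most $Cn^{-2}$, because $\Theta\le e^{\psi(\xi_i)+1}$ on $S_i$. That of $\Q''$ is at most $e^{2n}\Tr(\A\Q'')\le1$. Hence $\Sigma\le C$.

By \eqref{coer} and $\|X\|\le n$, the part of the integral in \eqref{ito} over $S$ is at most
\[
\frac1{n\rho^2}\int_Sv^2+\frac{\mu n^2}{\rho^2}\int_{S^*}v^2+\frac n\rho\int_{S^*}|X|v^2\le\frac Cn\,\mathcal D.
\]
Outside $S$ we have $\theta=\kappa_1^2$, so $\theta|\nabla\theta|\zeta^2\le C|v|^{3/2}|\zeta|^{1/2}$. By the H\"older, Sobolev and Young inequalities, the remaining part is at most
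\[
C\|\zeta\|^2+C\|X\|\,\|v\|_{L^6}^{3/2}\|\zeta\|^{1/2}\le\frac\mu4\|\nabla v\|^2+Cn^4\|\zeta\|^2.
\]
For large $n$, the terms containing $\mathcal D$ and $\nabla v$ are absorbed on the left of \eqref{ito}. Also $\tE\|v(0)\|^2\le C$ by \eqref{mom}. After localizing the martingale, \eqref{energy} gives
\[
\sup_{t\le T}\tE\|v(t\wedge\tau)\|^2+\tE\int_0^\tau\mathcal D\,\d t\le Cn^4.
\]
Together with \eqref{energy} and Markov's inequality, this shows that $\tP(\tau<T)\le C/n$.

\smallskip
\noindent\textbf{Step 4:} \emph{Reading the clock.}
Let $S_0$ be a square with a vertex at the origin. Define a continuous linear functional on $\H$ by
\[
\Phi(x)=e^{n/2}\,\frac{\langle\curl x,\phi_0\rangle}{\int\phi_0}.
\]
For $t\in[T/2,T]$ we have $\theta\ge e^{n-1}$ on $S_0$. Hence
\[
|\Phi(X(t))-e^{n/2}e^{-\gamma t}|\le C\epsilon^{-1}e^{-n/2}\|v(t)\|.
\]
By Step 3, the right-hand side tends to zero in $\tP$-probability as $n\to\infty$, at a rate independent of $t\in[T/2,T]$.

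Let $s=n^{-74}$. The interval $[T/2,T]$ has length $n^{-26}$. By \eqref{cost}, it contains an interval $[t_0,t_0+2s]$ on which $\Psi$ increases by at most $C/n$. Since $\gamma>0$, for large $n$ we can choose $t_1$ with
\[
e^{n/2}(e^{-\gamma t_0}-e^{-\gamma t_1})=\pi,\qquad0<t_1-t_0\le Ce^{-n/2}\le s.
\]
Apply Lemma \ref{entropy} with $t_2=t_1+s$ and $\vartheta_j=e^{n/2}(e^{-\gamma t_2}-e^{-\gamma t_j})$. Since $\mathsf e_0,\mathsf e_1\to0$, we get
\[
2\le2\|\P_{s+(t_1-t_0)}-\P_s\|_\eta+o(1).
\]
By \eqref{diff}, $\|\N_2\P_s\|_\eta\ge ce^{n/2}\ge e^{n/3}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Let $\{y_j\}_{j\ge1}\subset\mathcal V_0$ be dense in $\H$, and set $n_0=0$. We choose integers $n_j>n_{j-1}$ and numbers $\delta_j>0$ recursively. First take $n_j$ so large that Lemma \ref{block} applies to
\[
\Q'=\sum_{i<j}(\Q_{n_i}+\delta_i\,y_i\otimes y_i),
\]
that $n_j/3\ge n_j^{74/75}$, and that $\Tr(\A\Q_{n_j})\le2^{-j-1}\varepsilon_0e^{-2n_{j-1}}$. Then take $\delta_j$ with $\delta_j\|y_j\|_\V^2\le2^{-j-1}\varepsilon_0e^{-2n_j}$. The operator
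\[
\Q=\sum_{j\ge1}(\Q_{n_j}+\delta_j\,y_j\otimes y_j)
\]
is injective and satisfies $\Tr(\A\Q)\le\varepsilon_0$. For each $j$, it has the form required in Lemma \ref{block} with $n=n_j$. The theorem follows with $s_j=n_j^{-74}$.
\end{proof}

\section{Applications in Control Theory: Optimal stopping problem}\label{sec7}
Fix $T>0$. As in \cite{GM}, a \emph{strong solution} of \eqref{obs} is a function $\varphi\in W^{1,1}([0,T];\L^2(\H;\eta))$ with $\varphi(0)=\varphi_0$ which satisfies the inclusion for almost every $t$. Explicitly, $\varphi(t)\in\D(\N_2)\cap K$ and
\begin{equation}\label{vi}
\int_\H\big(F(t)-\varphi'(t)+\N_2\varphi(t)\big)(\varphi(t)-\psi)\,\d\eta\ge0\qquad\text{for all }\psi\in K.
\end{equation}

\begin{remark}
In the setting of \cite[Theorem 8.4]{GM}, nothing is lost by taking $G=0$. The hypothesis $\P_tG\le G$ and the invariance of $\eta$ give $\P_tG=G$ almost everywhere. The invariant measure in that setting is unique, hence ergodic, so $G$ is constant almost everywhere. The constant can be subtracted because $\N_21=0$.
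\end{remark}

\begin{theorem}\label{stop}
Let $G=0$ and let $\eta$ be any invariant measure.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem \ref{main}, there is $F\in C([0,T];\L^2(\H;\eta))$ for which \eqref{obs} with $\varphi_0=0$ has no strong solution.
\item[(ii)] Let $r=1$ and $\alpha+\beta>0$, and let $\Q$ be given by Theorem \ref{example}. For every $\sigma\in(0,1)$ there is $F\in C^\sigma([0,T];\L^2(\H;\eta))$ for which \eqref{obs} with $\varphi_0=0$ has no strong solution.
\item[(iii)] In the setting of \emph{(ii)}, for every $\sigma\in(0,1)$ there is $\varphi_0\in K\cap\D((\I-\N_2)^\sigma)$ for which \eqref{obs} with $F=0$ has no strong solution.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Non-positive data.}
Let $\varphi_0\le0$, and let $F\le0$ be continuous in time. We claim that any strong solution $\varphi$ equals
\begin{equation}\label{mild}
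\psi(t)=\P_t\varphi_0+\int_0^t\P_{t-s}F(s)\,\d s.
\end{equation}
The operators $J_k=k(k\I-\N_2)^{-1}$ are positive. Hence $J_k\psi$ takes values in $K$, and it is a classical solution of the linear equation with data $J_k\varphi_0$ and $J_kF$. Testing \eqref{vi} with $J_k\psi(t)$ and using the dissipativity of $\N_2$, we find
\[
\|\varphi(t)-J_k\psi(t)\|_\eta\le\|\varphi_0-J_k\varphi_0\|_\eta+\int_0^t\|F-J_kF\|_\eta\,\d s.
\]
The claim follows as $k\to\infty$.

\smallskip
\noindent\textbf{Step 2:} \emph{Proof of (i) and (ii).}
Let $0\le\sigma<1$, where $C^0$ denotes the continuous functions. Suppose that a strong solution with $\varphi_0=0$ exists for every $F\in C^\sigma$. Each such $F$ is a difference of two non-positive elements of $C^\sigma$. By Step 1 and linearity, \eqref{mild} then belongs to $W^{1,1}$ for all $F\in C^\sigma$, including complex ones. The closed graph theorem gives
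\[
\int_0^T\|\psi'\|_\eta\,\d t\le C\|F\|_{C^\sigma}.
\]
We test this with exponentials, as in the usual proof that maximal regularity implies analyticity \cite{Do}. Let $\operatorname{Re}\lambda=1$, $g\in\D(\N_2)$, $f=(\lambda\I-\N_2)g$ and $F(t)=e^{\lambda t}f$. Then
\[
\psi(t)=e^{\lambda t}g-\P_tg,\qquad\psi'(t)=\lambda\psi(t)+\P_tf,
\]
so $\|\psi'(t)\|_\eta\ge|\lambda|(e^t-1)\|g\|_\eta-\|f\|_\eta$. Since $\|F\|_{C^\sigma}\le C|\lambda|^\sigma\|f\|_\eta$, we obtain
\[
\|(\lambda\I-\N_2)^{-1}\|_\eta\le C|\lambda|^{\sigma-1},\qquad\operatorname{Re}\lambda=1.
\]
By a Neumann series, this bound extends to $1-c|\operatorname{Im}\lambda|^{1-\sigma}\le\operatorname{Re}\lambda\le1$. Shifting the contour of the inverse Laplace transform to the left boundary of this region, as in \cite{CP}, gives
\[
\|\N_2\P_t\|_\eta\le C\int_0^\infty(1+\omega)^\sigma e^{-ct\omega^{1-\sigma}}\d\omega\le Ct^{-\frac{1+\sigma}{1-\sigma}},\qquad0<t\le1.
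\]
For $\sigma=0$ this contradicts Theorem \ref{main}, which proves (i). For $0<\sigma<1$ it contradicts Theorem \ref{example}, which proves (ii).

\smallskip
\noindent\textbf{Step 3:} \emph{Proof of (iii).}
Suppose that the assertion fails for some $\sigma$. The operator
\[
(\I-\N_2)^{-\sigma}=\frac1{\Gamma(\sigma)}\int_0^\infty t^{\sigma-1}e^{-t}\P_t\,\d t
\]
is positive. By Step 1, linearity and the closed graph theorem, the map sending $g$ to the function $t\mapsto\P_t(\I-\N_2)^{-\sigma}g$ is bounded from $\L^2(\H;\eta)$ into $W^{1,1}$. This function lies in $\D(\N_2)$ for almost every $t$, hence for all $t>0$, and the norm of its derivative is non-increasing. It follows that
\[
\|(\I-\N_2)^{1-\sigma}\P_t\|_\eta\le C/t,\qquad0<t\le T.
\]
Choose an integer $k$ with $k(1-\sigma)\ge1$ and write $\P_t=(\P_{t/k})^k$. Then $\|\N_2\P_t\|_\eta\le Ct^{-k}$, contrary to Theorem \ref{example}.
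\end{proof}

\begin{remark}
Lipschitz costs satisfy \eqref{data}. So, for general injective covariances, the order one in \cite[Theorem 8.4]{GM} is optimal for both data. In \cite{GM} one symbol denotes the eigenvectors of both $\Q$ and $\A$. If this is read as requiring that the operators commute, then part \emph{(i)} still applies, for example to $\Q=c\A^{-3}$ with small $c$. We have not proved parts \emph{(ii)} and \emph{(iii)} for commuting covariances, or for $r=2,3$.
\end{remark}

\end{document}
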